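# A Short Proof of Strongly Adaptive Guarantees for Fairness-Aware Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness-aware online meta-learning seeks models that stay accurate and fair while the tasks change. For their algorithm FairSAOML, Zhao et al. state a loss regret of $\mathcal O((\tau\log T)^{1/2})$ and a fairness violation of $\mathcal O((\tau T\log T)^{1/4})$ on every window of $\tau$ out of $T$ rounds. With a gradient-step base learner and the learning rates set in their proof, this statement is false: we give a one-dimensional instance with regret $\Omega(\tau)$ on a window of length $\tau\gg\log T$. We therefore change the update rules and prove both bounds for the repaired algorithm, under the same assumptions on losses and constraints and for all three interval families. The algorithm still projects only onto a ball. The proof has three elementary lemmas and cites no result. It needs no primal-dual analysis, no parameter-free potential and no interval partition lemma. When the base learner preserves the fair domain, as the original model stipulates, the violation is zero.

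**Keywords:** fairness, online meta-learning, changing environments, strongly adaptive regret

## 1 Introduction

A lender that updates its scoring model every month faces a shifting population of applicants. A model that is accurate and fair on average over ten years may be neither during one recession. Static regret cannot detect such a failure. Strongly adaptive regret [5] can, because it compares the learner with the best parameter on each window of time separately.

Zhao et al. [1] add fairness constraints and task-specific adaptation to this measure. Their main result, Theorem 1 of [1], bounds the loss regret and the constraint violation of FairSAOML on every window. Its proof imports a convexity theorem for an augmented Lagrangian, the analysis of AdaNormalHedge [7], a regret bound for interval experts [8] and a geometric partition lemma. It then separates loss from violation by maximizing over the dual variables.

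Our argument starts from the observation that loss and violation need not be traded against each other. Each expert can make its proposal fair by a closed-form interpolation, and an average of fair proposals is fair. Only the loss then remains to be bounded. This gives the following results.

- **A short proof.** Theorem 1 below establishes both bounds, for all window lengths at once and all three interval families of [1]. The violation bound improves to $0$ or $\mathcal O(\sqrt\tau)$, depending on the base learner.
- **The status of the original statement.** Theorem 1 concerns a repaired algorithm, not FairSAOML as printed. The base learner is described in [1] in two ways. If it is an exact minimizer, the original theorem holds trivially for every algorithm (Proposition 1). If it is a gradient step, the original theorem fails for the learning rates in its proof (Proposition 2).

Section 2 credits the ideas used, and Sections 3 and 4 give the setting and the algorithm. The proof is in Section 5. Section 6 treats the unmodified algorithm, and Section 7 concludes.

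## 2 Related Work

**Changing environments in online learning.** The usual route to adaptive regret combines copies of a base algorithm, such as online gradient descent [3], started at different times [4]. Geometric covering intervals come from [5], and the rate $\sqrt{\tau\log T}$ from [6]. Our weights use the Prod update [9] with an additive term in the manner of fixed share [10]. Cancelling the second-order term of Prod against strong convexity is an idea we take from [11]. Fixed share over dense or geometric families of experts is also used for strongly convex losses in [12].

**Fairness-aware online learning.** Fairness is often treated as a long-term constraint through the primal-dual method of [13]. Feasibility in every round can instead be obtained from gauge functions [14, 15] or Polyak steps [16]. Our interpolation toward a strictly feasible point underlies Robinson's error bound [17] and serves as a projection in [18]. The closest method is that of Lu et al. [15], who combine rescaled gradient experts with adaptive-regret meta-algorithms, using a membership oracle.

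**Online meta-learning.** Finn et al. [19] show that a strongly convex loss remains strongly convex after composition with a small gradient step. Lemma 1 is their result in a slightly more general form, proved here directly.

The only earlier arguments we know for the theorem itself are those of [1] and its conference version [2], which follow the same plan. The individual tools above are not new. This paper contributes their arrangement into a short, complete proof, together with the counterexample.

## 3 Preliminaries

### 3.1 Notations

Write $[T]=\{1,\dots,T\}$ with $T\ge2$, and $[r]_+=\max\{r,0\}$. A *window* is a set of consecutive rounds in $[T]$. Norms are Euclidean for vectors and spectral for matrices. The set $\mathcal B\subset\mathbb R^d$ is a closed ball of diameter at most $S$, and $\Pi_{\mathcal B}$ is the projection onto it.

### 3.2 Constraints for Group Fairness

Fairness is expressed by strongly convex functions $g_1,\dots,g_m$ on $\mathcal B$. Put
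$$g=\max_i g_i,\qquad \Theta=\{\theta\in\mathcal B: g(\theta)\le0\}.$$
As in Assumption 1 of [1], the fair domain $\Theta$ is nonempty and is the same in every round.

Let $a$ be the unique minimizer of $g$ on $\mathcal B$, and let $\sigma=-g(a)\ge0$. If $\sigma=0$, then $\Theta=\{a\}$, and playing $a$ gives zero regret. We therefore describe the algorithm for $\sigma>0$.

### 3.3 Fairness-Aware Online Learning

The learner knows the constraints. Round $t$ has three steps.

- **Step 1:** The learner commits to a parameter $\theta_t$.
- **Step 2:** A task arrives, with a loss $f_t$ and a support loss $\hat f_t$. The latter defines a base learner $\mathcal G_t:\Theta\to\mathcal B$.
- **Step 3:** The learner is charged $F_t(\theta_t)$, where $F_t=f_t\circ\mathcal G_t$, and the constraint values $g_i(\mathcal G_t(\theta_t))$.

Tasks may depend on the learner's choices.

## 4 Methodology

### 4.1 Settings and Problem Formulation

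The bounds stated in [1] are that, for every window $W$ of length $\tau$, every $u\in\Theta$ and every $i\in[m]$,
$$\sum_{t\in W}\big(F_t(\theta_t)-F_t(u)\big)\le\mathcal O\big((\tau\log T)^{1/2}\big),\qquad \sum_{t\in W}g_i(\mathcal G_t(\theta_t))\le\mathcal O\big((\tau T\log T)^{1/4}\big).\tag{1}$$
The base learner analyzed there is a gradient step on a Lagrangian with multipliers $\lambda\in\mathbb R^m_+$:
$$\mathcal G_t(\theta)=\theta-\alpha\nabla\Big(\hat f_t+\sum_i\lambda_ig_i\Big)(\theta).\tag{2}$$
Both $\alpha$ and $\lambda$ may vary with $t$. Section 4.3.1 of [1] declares the base learner to be a map from $\Theta$ to $\Theta$, and the proof there uses this property at the comparator.

In terms of the Lipschitz constants $L_f,L_g$ and the strong convexity modulus $\mu_f$ of Section 5, define
$$L=2L_f,\qquad \kappa=\frac{\mu_f}{16L^2},\qquad \Lambda=\frac{LS}{\sigma},\qquad K=L+\Lambda L_g.$$

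### 4.2 Intervals

Let $\mathcal I$ be any of the three families of [1].

- **Dynamic intervals (DI):** all windows.
- **Adaptive geometric covering (AGC):** for $0\le k<\lfloor\log_2T\rfloor$, level $k$ cuts $[T]$ into consecutive blocks of length $2^k$, the last possibly shorter.
- **Dynamic geometric covering (DGC):** for $k\ge0$, level $k$ cuts $\{2^k,2^k+1,\dots\}$ into consecutive blocks of length $2^k$.

### 4.3 Learning Experts

Each $I\in\mathcal I$ has an expert, which is created in the first round of $I$ and is alive throughout $I$. In DI, intervals with the same first round share one expert. The set $\mathcal U_t$ of living experts thus satisfies $1\le|\mathcal U_t|\le T$.

An expert $E$ stores a point $x\in\mathcal B$ and proposes
$$\theta_{t,E}=\frac{\sigma x+va}{\sigma+v},\qquad v=[g(x)]_+.\tag{3}$$
By convexity, $(\sigma+v)\,g(\theta_{t,E})\le\sigma g(x)-v\sigma\le0$. **Hence every proposal lies in $\Theta$.**

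At the end of the $n$-th round of its life, the expert updates
$$x\leftarrow\Pi_{\mathcal B}\Big(x-\frac{S}{K\sqrt n}\,q\Big),\qquad q=\nabla F_t(\theta_{t,E})+\Lambda h.\tag{4}$$
Here $h=0$ if $v=0$. Otherwise $h=\nabla g_i(x)$ for an index $i$ with $g_i(x)=v$.

### 4.4 The Algorithm

**Algorithm 1.** Set $\theta_0=a$. For $t=1,\dots,T$:

1. Give each new expert the point $x=\theta_{t-1}$ and the weight $w_E=0$. Discard expired experts.
2. Add $1$ to the weight of every $E\in\mathcal U_t$.
3. Play the average $\theta_t=\sum_{E\in\mathcal U_t}w_E\,\theta_{t,E}\big/\sum_{E\in\mathcal U_t}w_E$.
4. For every $E\in\mathcal U_t$, apply (4) and multiply $w_E$ by $1+z_{t,E}$, where
$$z_{t,E}=\kappa\,\langle\nabla F_t(\theta_t),\,\theta_t-\theta_{t,E}\rangle.$$

The intervals, the warm starts and the projection onto $\mathcal B$ are those of FairSAOML. The meta-level gradient step is replaced by an average, the dual updates by (3) and (4), and the AdaNormalHedge weights by lines 2 and 4. Every living expert is updated in every round.

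## 5 Analysis

We use the three assumptions of [1]. They hold on $\mathcal B$, and the conditions on $f_t$ apply to $\hat f_t$ as well.

**Assumption 1 (Convex domain).** $\Theta$ is a nonempty closed convex subset of $\mathcal B$.

**Assumption 2 (Lipschitz conditions).** The function $f_t$, its gradient and its Hessian are Lipschitz with constants $L_f,\beta_f,\rho_f$. The same holds for each $g_i$ with constants $L_g,\beta_g,\rho_g$.

**Assumption 3 (Strong convexity).** Each $f_t$ is $\mu_f$-strongly convex and each $g_i$ is $\mu_g$-strongly convex.

As in Lemma 1 of [1], the base learner must take small steps. We call $\mathcal G_t$ *admissible* if its Jacobian satisfies, on $\Theta$,
$$\|D\mathcal G_t-\mathrm{Id}\|\le\tfrac12,\qquad D\mathcal G_t\text{ is }\tfrac{\mu_f}{8L_f}\text{-Lipschitz}.\tag{5}$$
Differentiating (2) shows that a gradient step is admissible when the learner chooses
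$$\alpha\le\min\Big\{\frac1{2(\beta_f+\|\lambda\|_1\beta_g)},\ \frac{\mu_f}{8L_f(\rho_f+\|\lambda\|_1\rho_g)}\Big\}.\tag{6}$$
For $\lambda=0$ this is the condition of [19] and [1]. For other $\lambda$, the condition in [1] has $(\mu_f+\|\lambda\|_1\mu_g)/(L_f+\|\lambda\|_1L_g)$ in place of $\mu_f/L_f$, so the two agree up to a constant factor. By the chain rule, any fixed number of sufficiently small steps is also admissible.

**Theorem 1.** *Let Assumptions 1–3 hold and let the base learners be admissible. Run Algorithm 1 with DI, AGC or DGC. For every window $W$ of length $\tau$ and every $u\in\Theta$,*
$$\sum_{t\in W}\big(F_t(\theta_t)-F_t(u)\big)\le7C\sqrt\tau,\qquad C=\tfrac32KS+\sqrt{2LS\ln T/\kappa}.$$
*Moreover, for every $i\in[m]$:*

*(a) If $\mathcal G_t(\Theta)\subseteq\Theta$ for all $t$, as in [1], then $g_i(\mathcal G_t(\theta_t))\le0$ in every round.*

*(b) If instead $\|\mathcal G_t(\theta)-\theta\|\le b/\sqrt t$ on $\Theta$ for a constant $b$, then $\sum_{t\in W}[g_i(\mathcal G_t(\theta_t))]_+\le2bL_g\sqrt\tau$.*

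*In either case both bounds in (1) hold.*

The first lemma transfers curvature from $f_t$ to $F_t$.

**Lemma 1.** *For $\theta,u\in\Theta$, we have $\|\nabla F_t(\theta)\|\le L$ and*
$$F_t(\theta)-F_t(u)\le\langle\nabla F_t(\theta),\theta-u\rangle-\tfrac{\mu_f}{16}\|\theta-u\|^2.$$

*Proof.* The gradient bound follows from $\nabla F_t(\theta)=D\mathcal G_t(\theta)^\top\nabla f_t(\mathcal G_t(\theta))$ and (5). Put $\Delta=\mathcal G_t(u)-\mathcal G_t(\theta)$. Integrating $D\mathcal G_t$ along the segment from $\theta$ to $u$ and using (5) gives
$$\|\Delta\|\ge\tfrac12\|u-\theta\|,\qquad\|\Delta-D\mathcal G_t(\theta)(u-\theta)\|\le\tfrac{\mu_f}{16L_f}\|u-\theta\|^2.$$
Strong convexity of $f_t$ now yields
$$F_t(u)-F_t(\theta)\ge\langle\nabla f_t(\mathcal G_t(\theta)),\Delta\rangle+\tfrac{\mu_f}2\|\Delta\|^2\ge\langle\nabla F_t(\theta),u-\theta\rangle+\big(\tfrac{\mu_f}8-\tfrac{\mu_f}{16}\big)\|u-\theta\|^2.\qquad\square$$

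The second lemma compares the learner with an expert.

**Lemma 2.** *Every $\theta_t$ lies in $\Theta$. If $E$ is alive throughout a window $J$, then*
$$\sum_{t\in J}\big(F_t(\theta_t)-F_t(\theta_{t,E})\big)\le\frac{2\ln T}{\kappa}.$$

*Proof.* While the weights are positive, $\theta_t$ is a convex combination of points of $\Theta$ and so lies in $\Theta$. Strong convexity gives
$$\mu_f\|\theta_t-\theta_{t,E}\|\le\|\nabla f_t(\theta_t)-\nabla f_t(\theta_{t,E})\|\le L.$$
Thus $|z_{t,E}|\le\kappa L^2/\mu_f=1/16$, and the weights stay positive.

Line 3 gives $\sum_Ew_Ez_{t,E}=0$, so line 4 preserves the total weight. Line 2 adds at most $T$ per round, so no weight ever exceeds $T^2$. After line 2 in the first round of $J$, the weight of $E$ is at least $1$, and later additions only increase it. Therefore
$$\prod_{t\in J}(1+z_{t,E})\le T^2.$$
By Lemma 1 and the identity $\kappa\mu_f/16=\kappa^2L^2$,
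$$\kappa\big(F_t(\theta_t)-F_t(\theta_{t,E})\big)\le z_{t,E}-\kappa^2L^2\|\theta_t-\theta_{t,E}\|^2\le z_{t,E}-z_{t,E}^2\le\ln(1+z_{t,E}),$$
where the last step holds because $|z_{t,E}|\le1/2$. Sum over $J$. $\square$

The third lemma compares an expert with a fair parameter.

**Lemma 3.** *Let $E$ be the expert of $I\in\mathcal I$. For every window $J\subseteq I$ and every $u\in\Theta$,*
$$\sum_{t\in J}\big(F_t(\theta_{t,E})-F_t(u)\big)\le\tfrac32KS\sqrt{|I|}.$$

*Proof.* Let $x_t,v_t,h_t,q_t$ be the quantities in (3) and (4) in round $t$, and let $\eta_t$ be the step size. Equation (3) says that $\sigma(\theta_{t,E}-x_t)=v_t(a-\theta_{t,E})$, so $L\|\theta_{t,E}-x_t\|\le\Lambda v_t$. Convexity of the $g_i$ and $g(u)\le0$ give $v_t\le\langle h_t,x_t-u\rangle$. Hence, by Lemma 1,
$$F_t(\theta_{t,E})-F_t(u)\le\langle\nabla F_t(\theta_{t,E}),x_t-u\rangle+\Lambda v_t\le\langle q_t,x_t-u\rangle.$$
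Since $\|q_t\|\le K$ and projection does not increase the distance to $u$,
$$\langle q_t,x_t-u\rangle\le\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_tK^2}2.$$
All distances are at most $S$, and $1/\eta_t$ is increasing and at most $K\sqrt{|I|}/S$ on $I$. Summation by parts bounds the sum of the first terms over $J$ by $\frac12KS\sqrt{|I|}$. The second terms sum to at most $\frac12KS\sum_{n\le|I|}n^{-1/2}\le KS\sqrt{|I|}$. $\square$

Lemmas 2 and 3 hold on any window within an expert's life. It therefore suffices to cover $W$ by intervals, which may extend beyond it.

*Proof of Theorem 1.* Take $I\in\mathcal I$ and $J=I\cap W$. The sum in Lemma 2 is also at most $LS|I|$, so it is at most the geometric mean of its two upper bounds. Adding Lemma 3 gives
$$\sum_{t\in I\cap W}\big(F_t(\theta_t)-F_t(u)\big)\le C\sqrt{|I|}.\tag{7}$$
We cover $W$ by disjoint members of $\mathcal I$ with $\sum\sqrt{|I|}\le7\sqrt\tau$. Choose $k$ with $\tau\le2^k<2\tau$.

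- **DI.** Use $W$ itself.
- **AGC.** If level $k$ exists, at most two of its blocks cover $W$. Otherwise the block length of the top level lies strictly between $T/4$ and $\tau$, and at most four of its blocks cover $[T]$.
- **DGC.** At most two blocks of level $k$ cover $W\cap[2^k,\infty)$, and the first blocks of the lower levels cover $[1,2^k-1]$. The sum is at most $(2+\sum_{j\ge1}2^{-j/2})\,2^{k/2}<7\sqrt\tau$.

Summing (7) over the cover proves the regret bound.

Since $\theta_t\in\Theta$, part (a) is immediate. In part (b), $[g_i(\mathcal G_t(\theta_t))]_+\le bL_g/\sqrt t$ and $\sum_{t\in W}t^{-1/2}\le2\sqrt\tau$. Finally, $\sqrt\tau\le(\tau T)^{1/4}$. $\square$

**Discussion for Upper Bounds.** The table shows what replaces each part of the earlier argument.

| Step | Argument in [1] | Argument here |
|---|---|---|
| Curvature | Cited theorem on an augmented Lagrangian | One Taylor estimate |
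| Learner against expert | Cited AdaNormalHedge bounds | Conservation of total weight |
| Expert against comparator | Cited interval regret bound | One telescoping sum |
| Arbitrary windows | Cited partition lemma | A direct cover |
| Fairness | Maximization over dual variables | Convexity of $g$ |

The constants do not depend on $d$ or $m$. The dependence on $\sigma$ can also be removed. Strong convexity gives $g(\theta)\ge-\sigma+\frac{\mu_g}2\|\theta-a\|^2$, so
$$\Theta\subseteq\mathcal B'=\{\theta\in\mathcal B:\|\theta-a\|^2\le2\sigma/\mu_g\}.$$
Project onto this intersection of two balls in (4), and replace $S$ by $S'=\min\{S,\sqrt{8\sigma/\mu_g}\}$ throughout. The proof is unchanged, and now $KS'\le LS+8LL_g/\mu_g$.

Some condition like (a) or (b) is needed for any online algorithm. On $[-1,1]$, take $g(\theta)=\theta^2-\frac1{16}$ and $f_t(\theta)=\hat f_t(\theta)=\frac12(\theta-y_t)^2$, where $y_t\in\{-1,1\}$ is chosen with $y_t\theta_t\ge0$. The admissible step $\mathcal G_t(\theta)=\frac12(\theta+y_t)$ then violates the constraint by at least $3/16$ in every round. The learner can always arrange (b) by using bounded multipliers and $\alpha=\mathcal O(1/\sqrt t)$.

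**Complexity.** The point $a$ is computed once. In each round, an expert uses one gradient of $F_t$, the $m$ constraint values, at most one constraint gradient and one projection. There are $t$ experts for DI and $\mathcal O(\log T)$ for AGC and DGC, as in [1]. No inner loop of meta-iterations is needed.

## 6 Results for the Unmodified Algorithm

This section explains why the algorithm was changed. The proof of Theorem 1 does not depend on it.

### 6.1 Exact Base Learners

Equation (10) of [1] defines $\mathcal G_t(\theta)$ as the minimizer of the support loss subject to the fairness constraints.

**Proposition 1.** *With this base learner, every algorithm satisfies (1).*

*Proof.* The minimizer is unique, lies in $\Theta$ and does not depend on $\theta$. So $F_t$ is constant and $g_i\circ\mathcal G_t\le0$. $\square$

### 6.2 Gradient-Step Base Learners

For $d=m=1$, FairSAOML runs as follows [1, Eqs. (14)–(16)]. It starts from $\theta=0$ and some $\lambda=\lambda_0\ge0$, and makes $N_{meta}$ updates per round. In an update, each active expert computes from its own loss $f$
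$$\theta'=\theta-\alpha\big(\nabla f(\theta)+\lambda\nabla g(\theta)\big),\qquad\lambda'=\lambda+\alpha g(\theta'),\qquad\alpha=\frac{S}{\max\{L_f,L_g\}\sqrt{|I|}}.$$
The other experts keep their earlier pairs. Let $\mathcal L$ be a weighted average, over the experts, of
$$\ell(\theta',\lambda')=f(\theta')+\lambda'g(\theta')-\tfrac12\delta(\eta_1+\eta_2)\lambda'^2.$$
The meta-parameters then become $\Pi_{\mathcal B}(\theta-\eta_1\nabla_\theta\mathcal L)$ and $[\lambda+\eta_2\nabla_\lambda\mathcal L]_+$. For windows ending at $T$, the proof in [1] takes $\eta_1=\eta_2=\mathcal O(T^{-1/2})$.

**Proposition 2.** *Fix $\lambda_0$ and $\delta$, and suppose that $\varepsilon_T:=N_{meta}(\eta_1+\eta_2)=o(1/\log T)$. There are instances satisfying Assumptions 1–3, with constants independent of $T$, on which FairSAOML has regret at least $(\frac14-o(1))\tau$ on a window with $\tau/\log T\to\infty$. The base learners satisfy (6) and preserve $\Theta$. In particular, the first bound in (1) fails.*

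The argument applies to all three families and to arbitrary expert weights. Gradients may be taken through the inner step or with respect to $(\theta',\lambda')$. Task $t$ may be charged to the parameter held before or after its updates.

*Proof.* Choose $\tau<T$ with $\tau/\log T\to\infty$ and $\tau\varepsilon_T\to0$. Let $\mathcal B=[-2,2]$, $c=1/(1+\lambda_0)$ and
$$g(\theta)=\tfrac c2(\theta^2-1),\qquad f_t(\theta)=\hat f_t(\theta)=\tfrac12(\theta-y_t)^2,$$
where $y_t=0$ for $t\le T-\tau$ and $y_t=1$ afterwards. Then $\Theta=[-1,1]$. The assumptions hold with $L_f=L_g=16$, $\mu_f=\beta_f=1$, $\mu_g=\beta_g=c$ and $\rho_f=\rho_g=0$. Whether $S$ denotes the radius or the diameter of $\mathcal B$, we have $\alpha\le1/4$.

Even if an expert pools past tasks, its loss is $\frac12(\theta-y)^2$ plus a constant. Here $y\in[0,1]$, and $y=0$ before the switch.

*Before the switch.* If $\theta=0$, then $\theta'=0$ and $\lambda'\ge-c/8$. Since $\nabla f(0)=\nabla g(0)=0$, the primal gradient vanishes. For large $T$ the dual gradient is nonpositive, because
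$$\partial\ell/\partial\lambda'=-c/2-\delta(\eta_1+\eta_2)\lambda'<0.$$
By induction, $\theta=0$ and $\lambda\le\lambda_0$ through round $T-\tau$.

*After the switch.* While $\lambda\le\lambda_0+1$, both gradients are bounded by a constant independent of $T$. The remaining $\tau N_{meta}$ updates therefore move $(\theta,\lambda)$ by $\mathcal O(\tau\varepsilon_T)=o(1)$ in total. Thus $\theta_t=o(1)$ and $c\lambda\le1$, uniformly over the last $\tau$ rounds.

Every base learner that occurs has the form
$$\mathcal G_t(\theta)=(1-\alpha-\alpha c\lambda)\theta+\alpha y,\qquad\alpha(1+c\lambda)\le\tfrac12.$$
It satisfies (6) and maps $\Theta$ into $\Theta$. In the last $\tau$ rounds, $\mathcal G_t(\theta_t)=\alpha y+o(1)$, whereas $\frac12+\alpha y\le\mathcal G_t(1)\le1$. Consequently
$$F_t(\theta_t)-F_t(1)\ge\tfrac12(1-\alpha y)^2-\tfrac12\big(\tfrac12-\alpha y\big)^2-o(1)=\tfrac38-\tfrac{\alpha y}2-o(1)\ge\tfrac14-o(1).$$
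Summing over these rounds proves the claim. $\square$

The gap in [1] is in its Lemma 2. That lemma borrows a guarantee for a learner that plays the weighted average of its experts. FairSAOML uses the weights only inside a small gradient step, so it cannot move quickly after a switch. Line 3 of Algorithm 1 restores the average.

## 7 Conclusion

Both bounds of [1] have an elementary proof once the learner averages experts whose proposals are already fair. Fairness follows from convexity, and the regret bound follows from a conserved total weight and a telescoping sum. For FairSAOML as printed, the statement is trivial with exact base learners and false with gradient steps at the prescribed learning rates. We make no claim about that algorithm with larger meta-level steps, or about fair domains that change over time.

## References

[1] C. Zhao, F. Mi, X. Wu, K. Jiang, L. Khan, F. Chen. Dynamic environment responsive online meta-learning with fairness awareness. *ACM TKDD*, 2024. arXiv:2402.12319.

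[2] C. Zhao, F. Mi, X. Wu, K. Jiang, L. Khan, F. Chen. Adaptive fairness-aware online meta-learning for changing environments. *KDD*, 2022. arXiv:2205.11264.

[3] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[4] E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

[5] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[6] K.-S. Jun, F. Orabona, S. Wright, R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.

[7] H. Luo, R. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015.

[8] L. Zhang, S. Lu, T. Yang. Minimizing dynamic regret and adaptive regret simultaneously. *AISTATS*, 2020.

[9] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

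[10] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[11] L. Zhang, Y. Wang, G. Wang, J. Yi, T. Yang. Universal online convex optimization meets second-order bounds. arXiv:2105.03681.

[12] Smoothed online learning with strongly convex losses. arXiv:2612.24094, 2026.

[13] M. Mahdavi, R. Jin, T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*, 2012.

[14] Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. *COLT*, 2022.

[15] Z. Lu, N. Brukhim, P. Gradu, E. Hazan. Projection-free adaptive regret with membership oracles. *ALT*, 2023. arXiv:2211.12638.

[16] S. Hutchinson, M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. *ICML*, 2025. arXiv:2502.13112.

[17] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 1975.

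[18] R. Akrour, A. Atamna, J. Peters. Convex optimization with an interpolation-based projection and its application to deep learning. arXiv:2011.07016, 2020.

[19] C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. *ICML*, 2019. arXiv:1902.08438.
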